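\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Redistribution Framework for Diffusion Auctions\\ on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-profit sponsor who runs a diffusion auction wants to return its revenue while keeping the incentives to bid truthfully and to invite others. The framework of Gu, Zhang, Zhao and Zhao returns almost all of it without deficit if the auction is revenue monotonic and revenue invariant and every branch of the network is small. We give a framework whose guarantee needs none of these conditions. It takes any incentive compatible, individually rational and non-deficit diffusion auction, and preserves these properties and the allocation. On every network with $n$ participants, it keeps at most a fraction $k/n$ of the revenue, where $k$ counts the participants who could lower the revenue by changing their bid or inviting more agents. As a bound for all auctions, $k/n$ is optimal when $n$ is a power of two, and within $1/n$ of optimal otherwise. Even if the revenue is nondecreasing in bids and invitations, invitation incentives can force a fraction $(k-O(\log n))/n$ to be kept.
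\end{abstract}

\section{Introduction}
We consider a sponsor who uses an auction to decide who should receive an item, but has no use for the money it raises. Redistribution mechanisms return this money through rebates that do not disturb the bidders' incentives. For a fixed set of $n$ bidders there is a general solution, due to Bailey~\cite{bailey} and Cavallo~\cite{cavallo} for VCG and stated for all non-deficit mechanisms by Guo et al.~\cite{undominated}. Each bidder receives $1/n$ of the revenue that is guaranteed whatever she bids. Rebates tailored to a particular auction can return more~\cite{guoconitzer,moulin}.

In a diffusion auction~\cite{idm}, the bidders are recruited by each other over a social network. Cavallo's rule then fails, because an invitation increases $n$ and dilutes the inviter's rebate. Zhang, Zhao and Chen~\cite{nrm} observed this and designed one specific mechanism with invitation incentives. Gu et al.~\cite{nrmf}, the work closest to ours, gave a framework called NRMF that takes the auction as an input. Both make rebates proportional to the sizes of subtrees, so their bounds vanish only if certain subtrees are relatively small. NRMF also relies on revenue monotonicity to avoid a deficit, and on revenue invariance to bound the money it keeps. On a network with two branches it may return nothing, however many agents there are.

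We show that Cavallo's guarantee on the total rebate survives on every network. Give the agents a priority order. An agent may claim the revenue that would be guaranteed if she invited as many neighbours as she can while remaining the participant of highest priority. She is paid the excess of this claim over the claims of lower priority, which she cannot influence. Averaging over the orders gives our framework. For any incentive compatible, individually rational and non-deficit auction, it keeps at most a fraction $k/n$ of the revenue when $k$ participants are pivotal (Theorem~\ref{thm:main}). We prove a lower bound that matches for $n$ a power of two, and a nearly matching one for monotonic auctions with $k\gg\log n$ (Theorems~\ref{thm:lower} and~\ref{thm:quorum}).

Under the monotonicity condition used in~\cite{nrmf}, the framework has a simple closed form and returns at least as much as NRMF at every profile. If revenue invariance, as formalized in Section~\ref{sec:prelim}, also holds, asymptotic budget balance only requires the \emph{height} of the critical tree to be $o(n)$, whatever the sizes of its branches (Theorem~\ref{thm:mono}).

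Several ingredients have earlier sources. Paying one agent her whole revenue guarantee, and adjusting rebates in a priority order, appear in~\cite{undominated} for a fixed set of bidders. A random recipient of the revenue was used by Faltings~\cite{faltings}, who excludes her from the allocation. Random orders are used in diffusion auctions in~\cite{fair}, for Shapley fairness. What we add is a rule for settling claims when the agents themselves control who can become the recipient.

\section{Preliminaries}\label{sec:prelim}
We use the model of~\cite{nrmf}. A sponsor $s$ has one item and a nonempty set $r_s$ of neighbours in a finite set $N$ of agents. The type of agent $i$ consists of a valuation in $[0,\overline v]$ and a set of neighbours in $N\setminus\{i\}$. We choose units so that $\overline v\ge1$. She may report any valuation, called her bid, and invite any subset of her neighbours. We write $\theta=(v_i,r_i)_{i\in N}$ for a report profile.

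The \emph{participants} $D(\theta)$ are the agents reachable from $s$ along invitations, and $n=|D(\theta)|$. Whether $i$ participates does not depend on her own report. If a profile $\eta$ agrees with $\theta$ on $D(\theta)$, then $D(\eta)=D(\theta)$, and we call the two profiles \emph{equivalent}.

\begin{definition}
A \textbf{diffusion auction} $\mathcal M=(\pi,x)$ specifies allocations $\pi_i(\theta)\in\{0,1\}$ with $\sum_i\pi_i(\theta)\le1$ and payments $x_i(\theta)\in\mathbb R$. Both are zero for non-participants and are the same at equivalent profiles. Its revenue is $S(\theta)=\sum_i x_i(\theta)$. An agent with true valuation $v$ has utility $v\pi_i(\theta)-x_i(\theta)$.
\end{definition}

\begin{definition}
The auction is \textbf{individually rational} (IR) if a truthful bid always gives nonnegative utility. It is \textbf{incentive compatible} (IC) if bidding truthfully and inviting all neighbours is a dominant strategy. It is \textbf{non-deficit} (ND) if $S(\theta)\ge0$ for all $\theta$.
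\end{definition}

Throughout, the input $\mathcal M^a=(\pi^a,x^a)$ is IR, IC and ND. Its revenue therefore satisfies $0\le S^a(\theta)\le\overline v$. A framework chooses rebates $R_i$ and outputs $\pi=\pi^a$ and $x_i=x_i^a-R_i$. We call $S=S^a-\sum_iR_i$ the \emph{residual}. The output is \textbf{asymptotically budget-balanced} (ABB) along a sequence of instances with $n\to\infty$ if the residual tends to zero.

An agent $j\ne i$ is a \emph{critical ancestor} of a participant $i$ if she lies on every path from $s$ to $i$. Let $A_i$ be the set of these agents. They are the ancestors of $i$, other than $s$, in the \emph{critical tree} rooted at $s$. The subtree $T_m$ rooted at a child $m$ of $s$ is a \emph{branch}. Let $\theta^{[i]}=((0,\emptyset),\theta_{-i})$ be the profile in which $i$ is \emph{silenced}.

NRMF gives the branch $T_m$ a share $|T_m|/n$ of the revenue obtained without it. Its residual is
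\begin{equation}\label{eq:nrmf}
S^{\mathrm{NRMF}}(\theta)=S^a(\theta)-\sum_m\frac{|T_m|}{n}\,S^a(\theta^{[m]}).
\end{equation}
Its analysis assumes revenue monotonicity and revenue invariance, and treats a silenced agent as absent. We formalize the two conditions as follows.
\begin{itemize}
\item[(M)] $S^a(\theta^{[i]})\le S^a(\theta)$ for all $\theta$ and $i$.
\item[(I)] For each $\theta$ there are participants $w,w'$ such that $S^a(\theta^{[i]})=S^a(\theta)$ for all $i\notin\{w,w'\}\cup A_w\cup A_{w'}$.
\end{itemize}
Condition (I) is our reading of the verbal definition in~\cite{nrmf}, with $w$ the winner and $w'$ the winner once the branch of $w$ is removed. Gu et al.\ show that NRMF is ABB if all branches have size $o(n)$. With $b$ branches of asymptotically equal size, their limiting bound is $2\overline v/b$.

The dependence on the branches is real. The information diffusion mechanism (IDM) is IR, IC and ND, and its revenue is the highest bid outside the branch of the highest bidder, or zero if there is only one branch~\cite[Theorems 2 and 3]{idm}.

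\begin{proposition}\label{prop:fail}
For every $n\ge2$ there is a profile with $n$ participants at which IDM has revenue $1$ and NRMF returns nothing.
\end{proposition}
\begin{proof}
Take a tree with two branches in which everyone bids $1$. Silencing the root of either branch makes the revenue zero, so the sum in~\eqref{eq:nrmf} vanishes.
\end{proof}

\section{Redistribution Framework for Arbitrary Networks}
We first decide how much money can safely be offered to a single agent. We then show how to pay at least that much in total for a fixed priority order, and finally average over the orders.

\subsection{Revenue Sharing under a Priority Order}

\begin{definition}
A \textbf{revenue floor} assigns a number $\varphi_i(\theta)$ to each participant $i$ of each profile $\theta$, such that
\begin{itemize}
\item[(F1)] $0\le\varphi_i(\theta)\le S^a(\theta)$;
\item[(F2)] $\varphi_i$ is the same at equivalent profiles;
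\item[(F3)] $\varphi_i((v,r),\theta_{-i})\le\varphi_i(\theta)$ for every bid $v$ and every $r\subseteq r_i$.
\end{itemize}
\end{definition}
Condition (F3) says that $\varphi_i$ is independent of $i$'s bid and nondecreasing in her invitations. The following floor is the network version of Cavallo's revenue guarantee.

\begin{definition}
For $i\in D(\theta)$, let $X_i(\theta)$ be the set of profiles that agree with $\theta$ on $D(\theta)\setminus\{i\}$ and in which $i$ invites a superset of $r_i$. Her \textbf{guarantee} is
\[
g_i(\theta)=\inf_{\eta\in X_i(\theta)}S^a(\eta).
\]
She is \textbf{pivotal} if $g_i(\theta)<S^a(\theta)$. Let $k(\theta)$ be the number of pivotal participants.
\end{definition}

Being able to lower the revenue by \emph{withholding} invitations does not make an agent pivotal. This is why long chains of critical ancestors need not hurt us.

\begin{lemma}\label{lem:floor}
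The guarantees form a revenue floor, and every revenue floor satisfies $\varphi_i\le g_i$.
\end{lemma}
\begin{proof}
(F1) follows from ND and $\theta\in X_i(\theta)$. Equivalent profiles have the same set $X_i$, which gives (F2). If $\theta'=((v,r),\theta_{-i})$ with $r\subseteq r_i$, then $D(\theta')\subseteq D(\theta)$. Hence $X_i(\theta)\subseteq X_i(\theta')$, which gives (F3).

For $\eta\in X_i(\theta)$, the profile $(\theta_i,\eta_{-i})$ is equivalent to $\theta$. So any floor satisfies $\varphi_i(\theta)=\varphi_i(\theta_i,\eta_{-i})\le\varphi_i(\eta)\le S^a(\eta)$.
\end{proof}

Fix a priority order $\sigma$ on $N$, chosen independently of the reports. Write $j\prec i$ if $j$ has lower priority than $i$. An agent \emph{leads} a profile if she is its participant of highest priority.

\begin{framed}
\noindent\textbf{Priority Sharing (PS)}

\noindent\textsc{Input}: a revenue floor $\varphi$, an order $\sigma$ and a profile $\theta$.
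\begin{enumerate}
\item Call $r\subseteq r_i$ \emph{safe} for $i$ if $i$ leads $((v_i,r),\theta_{-i})$. Call $i$ a \emph{candidate} if she has a safe set.
\item The \emph{claim} of a candidate is
\[
c_i(\theta)=\max_{r\text{ safe for }i}\varphi_i((v_i,r),\theta_{-i}).
\]
All other agents have claim $0$.
\item With the maximum of an empty set equal to $0$, let
\[
R_i^\sigma(\theta)=\max\Big\{0,\ c_i(\theta)-\max_{j\prec i}c_j(\theta)\Big\}.
\]
\end{enumerate}
\noindent\textsc{Output}: the rebates $R_i^\sigma(\theta)$.
\end{framed}

A non-participant has no safe set and receives nothing. By (F2), equivalent profiles give the same rebates.

\begin{lemma}\label{lem:indep}
If $j\prec i$, then $c_j$ does not depend on the report of $i$.
\end{lemma}
\begin{proof}
Let $\theta$ and $\theta'$ differ only in the report of $i$, and let $r$ be safe for $j$ at $\theta$. Since $j$ leads $((v_j,r),\theta_{-j})$ and $j\prec i$, agent $i$ does not participate in this profile. It is therefore equivalent to $((v_j,r),\theta'_{-j})$. So $r$ is safe for $j$ at $\theta'$, and it has the same floor value by (F2). The same holds with $\theta$ and $\theta'$ exchanged.
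\end{proof}

\begin{lemma}\label{lem:ic}
For every bid $v$ and every $r\subseteq r_i$, we have $R_i^\sigma((v,r),\theta_{-i})\le R_i^\sigma(\theta)$.
\end{lemma}
\begin{proof}
After the deviation, the safe sets of $i$ are those of her original safe sets that lie in $r$. Their floor values do not depend on her bid, so $c_i$ does not increase. By Lemma~\ref{lem:indep}, the amount subtracted from it is unchanged.
\end{proof}

\begin{lemma}\label{lem:sum}
If $\ell$ leads $\theta$, then $\varphi_\ell(\theta)\le\sum_iR_i^\sigma(\theta)\le S^a(\theta)$.
\end{lemma}
\begin{proof}
We have $R_i^\sigma=\max_{j\preceq i}c_j-\max_{j\prec i}c_j$, so the sum telescopes to $\max_ic_i$. The set $r_\ell$ is safe for $\ell$, so $c_\ell\ge\varphi_\ell(\theta)$. Every candidate satisfies $c_i\le\varphi_i(\theta)\le S^a(\theta)$ by (F3) and (F1).
\end{proof}

\subsection{Priority-based Redistribution Framework}

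\begin{framed}
\noindent\textbf{Priority-based Redistribution Framework (PRF)}

\noindent\textsc{Input}: an auction $\mathcal M^a$, a revenue floor $\varphi$ (by default $g$) and a profile $\theta$.
\begin{enumerate}
\item Let $R_i(\theta)$ be the average of $R_i^\sigma(\theta)$ over all orders $\sigma$.
\item Set $\pi(\theta)=\pi^a(\theta)$ and $x_i(\theta)=x_i^a(\theta)-R_i(\theta)$.
\end{enumerate}
\noindent\textsc{Output}: $\pi(\theta)$ and $x(\theta)$.
\end{framed}

PRF is deterministic. Only the relative order of the participants matters in step~1.

\begin{theorem}\label{thm:main}
Let $\mathcal M^a$ be any IR, IC and ND diffusion auction. For every revenue floor $\varphi$, the output of PRF is IR, IC and ND, and at every profile
\begin{equation}\label{eq:main}
S(\theta)\le\frac1n\sum_{i\in D(\theta)}\big(S^a(\theta)-\varphi_i(\theta)\big).
\end{equation}
With the default floor,
\[
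0\le S(\theta)\le\frac{k(\theta)}{n}\,S^a(\theta),
\]
so the output is ABB along every sequence of instances with $k(\theta)=o(n)$.
\end{theorem}
\begin{proof}
An agent's utility is her utility in $\mathcal M^a$ plus her rebate. The rebate is nonnegative, which gives IR. Her true type maximizes the first term because $\mathcal M^a$ is IC, and the second by Lemma~\ref{lem:ic}. This gives IC. The upper bound in Lemma~\ref{lem:sum} gives ND.

Each participant leads $\theta$ in a fraction $1/n$ of the orders. Averaging the lower bound in Lemma~\ref{lem:sum} gives~\eqref{eq:main}. For $\varphi=g$, only the $k(\theta)$ pivotal agents contribute to this sum, and each contributes at most $S^a(\theta)\le\overline v$.
\end{proof}

When invitations are impossible, the leader is the only candidate and $R_i=g_i/n$, which is Cavallo's rule. Thus~\eqref{eq:main} extends its guarantee to networks with no loss.

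The sponsor need not enumerate the orders. A simple path uses at most one edge out of $i$, so a union of safe sets is safe. By (F3), a candidate's claim is attained at the set $\{j\in r_i:\{j\}\text{ is safe}\}$. One run of PS therefore takes polynomially many reachability tests and at most $n$ evaluations of the floor. If the sponsor draws a single uniformly random order, the mechanism is IR, IC and ND for every draw, and~\eqref{eq:main} holds in expectation. With the default floor, the residual is exactly zero with probability at least $1-k(\theta)/n$, by Lemma~\ref{lem:sum}.

\subsection{Optimality of the Framework}
Our lower bounds apply to all IR, IC and ND mechanisms with the same allocation as the input, even those designed for that input alone. In this subsection $N=\{1,\dots,n\}$.

Call $u_i=\min\{v_i,1\}$ the \emph{capped bid} of $i$, and call her \emph{high} if $u_i=1$. A \emph{gate} is a condition on the capped bids and the invitations. It must be closed when nobody is high, and adding invitations must never close it. The \emph{gated auction} sells the item if all of $N$ participates and the gate is open. The high agent of least index then wins and pays $1$. There are no other payments.

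\begin{lemma}\label{lem:gate}
A gated auction is IR, IC and ND. An agent is pivotal only if the item is sold and she can close the gate by changing her bid. For every IR and IC mechanism with the same allocation, $R_i=x_i^a-x_i$ is nonnegative, independent of $v_i$ and nondecreasing in $r_i$.
\end{lemma}
\begin{proof}
IR and ND are immediate. An agent with valuation below $1$ gets utility zero from the truth and cannot get more. If an agent with valuation at least $1$ wins with some report, she also wins with her true type, at the same price. This proves IC. The claim about pivotal agents holds because extra invitations never close the gate.

Now consider the other mechanism, and fix $r_i$ and $\theta_{-i}$. By IC, bids of $i$ that give her the same allocation give her the same payment. She wins either with no bid or exactly with the bids $v_i\ge1$. In the second case, IC for the valuations $1$ and $1-\delta$, with $\delta\downarrow0$, shows that winning costs exactly $1$ more than losing. So $R_i$ is independent of $v_i$ in both cases. It equals her utility when her valuation and bid are zero. Hence it is nonnegative by IR and nondecreasing in $r_i$ by IC.
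\end{proof}

The next proof combines the parity argument used against exact budget balance~\cite{walker} with suitable gates. The first gate comes from the extended Hamming code.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $1\le k\le n$. There is an IR, IC and ND auction with at most $k$ pivotal agents at every profile, such that the following holds. For every IR, IC and ND mechanism with the same allocation, and every network in which all $n$ agents participate, some bids give $S^a=1$ and
\[
S\ge\max\Big\{\frac{k}{2^{\lceil\log_2n\rceil}},\ \frac{k-1}{n}\Big\}.
\]
In particular, $S\ge k/n$ if $n$ is a power of two.
\end{theorem}
\begin{proof}
We give a gate for each term. Both ignore the invitations.

\emph{First term.} Let $d=\lceil\log_2n\rceil$. Give the agents distinct labels $a_i\in\mathbb F_2^d$, and choose $K\subseteq\mathbb F_2^d$ with $|K|=k$ and $0\in K$. Let $H$ be the set of high agents. Close the gate exactly when $|H|$ is even and $\sum_{j\in H}a_j\in K$. An agent $i$ can close an open gate only if $|H|$ is odd and $a_i+\sum_{j\in H}a_j\in K$. So at most $k$ agents are pivotal.

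Consider bids in $\{0,1\}$. Since $n>2^{d-1}$, the labels lie in no affine hyperplane, and their pairwise sums span $\mathbb F_2^d$. The label sum of a uniformly random even set is therefore uniform. By ND, the average of $\sum_iR_i$ over even sets $H$ is at most $1-k/2^d$. Flipping the bid of $i$ is a bijection between even and odd sets, and it preserves $R_i$ by Lemma~\ref{lem:gate}. So $\sum_iR_i$ has the same average over odd sets. Every odd set has revenue $1$, and hence one of them has residual at least $k/2^d$.

\emph{Second term.} For $k\le2$ we have $k/2^d>k/(2n)\ge(k-1)/n$, so assume $k\ge3$. Let $L=\{0,\frac1n,\dots,1\}$, and choose $K\subseteq L$ with $|K|=k$ and $1\in K$. Call $u=(u_1,\dots,u_n)$ an \emph{arrangement} if its entries are distinct members of $L$. Its parity is that of the permutation of $L$ obtained by appending the missing member. Close the gate exactly when nobody is high, or when $u$ is an even arrangement whose missing member lies in $K$.

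Suppose that the gate is open. If $u$ is an arrangement, then $i$ can reach another arrangement only by making $u_i$ the missing member. She can remove the last high bid only if $u_i=1$. So every pivotal agent has $u_i\in K$, and there are at most $k$ of them. If $u$ is not an arrangement, at most two agents can turn it into one, and at most one can remove the last high bid. Again at most $k$ agents are pivotal.

The missing member is uniformly distributed over the arrangements of either parity. So the average of $\sum_iR_i$ over even arrangements is at most $1-k/(n+1)$. Exchanging $u_i$ with the missing member is a parity-reversing bijection that preserves $R_i$, so the same bound holds for odd arrangements. The item is sold at a fraction $n/(n+1)$ of these. As rebates are nonnegative, one of them has a sale and total rebate at most $(n+1-k)/n$.
\end{proof}

These auctions are not monotonic in the bids, and the proof does not use invitation incentives. We next show that those incentives can force nearly the same loss on a monotonic auction.

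\begin{definition}
An auction is \textbf{fully monotonic} if its revenue never decreases when an agent raises her bid or invites more agents.
\end{definition}

\begin{theorem}\label{thm:quorum}
Let $n\ge4$, $2\le k\le n$ and $r_s=N$. There is a fully monotonic IR, IC and ND auction with at most $k$ pivotal agents at every profile, such that every IR, IC and ND mechanism with the same allocation has a profile with $S^a=1$ and
\[
S\ge\frac{k-3-2\ln n}{n}.
\]
\end{theorem}
\begin{proof}
Let $t=\lfloor(n-1)^2/(2\ln n)\rfloor-(n-1)$, which is nonnegative for $n\ge4$. The \emph{quorum} is $k$ if $\sum_i|r_i|\le t$, and $k-1$ otherwise. Open the gate when the number of high agents is at least the quorum. This auction is fully monotonic. Only high agents can be pivotal, and only when their number equals the quorum.

For $H\subseteq N$ and $e\in\{0,\dots,n-1\}^n$, let $(H,e)$ be the following profile. The members of $H$ bid $1$, the others bid $0$, and each $i$ invites the first $e_i$ agents of $N\setminus\{i\}$. Let $\varepsilon\in[0,1]$ be the largest residual at such a profile with a sale. Let $P$ and $Q$ be the sets of vectors in $\mathbb Z_{\ge0}^n$ with sums $t$ and $t+1$ respectively, and put
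\[
P'=\{e\in P:\max_ie_i\le n-2\},\qquad Q'=\{e\in Q:\max_ie_i\le n-1\}.
\]
Define
\[
y_i(e)=\binom nk^{-1}\sum_{|H|=k,\ i\notin H}R_i(H,e).
\]

Suppose that $|H|$ equals the quorum at $e$. For $i\in H$ there is no sale at $(H\setminus\{i\},e)$. So Lemma~\ref{lem:gate} and ND give $R_i(H,e)=R_i(H\setminus\{i\},e)=0$, and hence
\begin{equation}\label{eq:quorum}
\sum_{i\notin H}R_i(H,e)\ge1-\varepsilon.
\end{equation}
In particular, $\sum_iy_i(e)\ge1-\varepsilon$ for $e\in P'$.

For $e\in Q'$, the average total rebate of the members of a $k$-set $H$ is
\[
\binom nk^{-1}\sum_{|H|=k}\sum_{i\in H}R_i(H,e)
=\binom nk^{-1}\sum_{|J|=k-1}\sum_{i\notin J}R_i(J,e)\ge(1-\varepsilon)\kappa,
\]
by~\eqref{eq:quorum}, where $\kappa=\binom n{k-1}/\binom nk=k/(n-k+1)$. So ND gives $\sum_iy_i(e)\le1-(1-\varepsilon)\kappa$ for $e\in Q'$.

We now estimate $\rho=|P'|/|Q|$. We have
\[
\frac{|P|}{|Q|}=1-\frac{n-1}{t+n}\ge1-\frac{2\ln n}{n-1}.
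\]
For each $i$, the fraction of $P$ with $e_i\ge n-1$ is
\[
\binom t{n-1}\Big/\binom{t+n-1}{n-1}\le\Big(\frac t{t+n-1}\Big)^{n-1}\le\exp\Big(-\frac{(n-1)^2}{t+n-1}\Big)\le\frac1{n^2}.
\]
Hence $|P'|\ge(1-1/n)|P|>0$, and
\[
0\le1-\rho\le\frac1n+\frac{2\ln n}{n-1}\le\frac{2+2\ln n}n.
\]

Increasing $e_i$ by one maps $P'$ injectively into $Q'$, and by Lemma~\ref{lem:gate} it does not decrease $y_i$. Since $y_i\ge0$,
\[
(1-\varepsilon)|P'|\le\sum_i\sum_{e\in P'}y_i(e)\le\sum_i\sum_{e\in Q'}y_i(e)\le\big(1-(1-\varepsilon)\kappa\big)|Q'|.
\]
The factor on the right is thus nonnegative, and we may replace $|Q'|$ by $|Q|$. This gives $(1-\varepsilon)(\rho+\kappa)\le1$. As $\rho\le1$,
\[
\rho-\varepsilon\le(1-\varepsilon)\rho\le\frac1{1+\kappa}=1-\frac k{n+1}\le1-\frac{k-1}n.
\]
Therefore $\varepsilon\ge(k-1)/n-(1-\rho)\ge(k-3-2\ln n)/n$.
\end{proof}

To see that the invitations cause this loss, take $3\le k\le n/3$ and suppose that the network is fixed. The quorum $q$ is then fixed too. The revenue is $1/(q-1)$ times the VCG revenue for $q-1$ identical items with unit-demand bids $\mathbf 1[v_i\ge1]$. For that auction, Guo and Conitzer~\cite{guoconitzer} and Moulin~\cite{moulin} give nonnegative, non-deficit rebates that are independent of the recipient's bid and keep at most a fraction $\binom{n-1}{q-1}/\sum_{j\ge q-1}\binom{n-1}j=2^{-\Omega(n)}$.

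\section{Instances of the Framework}
We begin with the auctions treated in~\cite{nrmf}. Under (M), $\varphi_i(\theta)=S^a(\theta^{[i]})$ is a revenue floor, which we call the \emph{silent floor}. With it, the exact average over all orders can be computed in one pass down the critical tree, using $n$ simulations of the auction.

\begin{theorem}\label{thm:mono}
Let $\mathcal M^a$ be IR, IC and ND and satisfy (M). Then PRF with the silent floor has the following properties at every profile.
\begin{enumerate}
\item The rebate of a participant $i$ is
\[
R_i(\theta)=\frac{S^a(\theta^{[i]})-\sum_{j\in A_i}R_j(\theta)}{|D(\theta^{[i]})|}.
\]
\item $S(\theta)\le S^{\mathrm{NRMF}}(\theta)$.
\item If (I) also holds, then $S(\theta)\le\frac{2h}n S^a(\theta)$, where $h=\max_i(|A_i|+1)$ is the height of the critical tree.
\end{enumerate}
Parts 2 and 3 also hold for the default floor.
\end{theorem}
\begin{proof}
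1. Agent $i$ is a candidate exactly when she leads $\theta^{[i]}$, and her claim is then $S^a(\theta^{[i]})$. Suppose that she is one. A candidate $j\prec i$ leads $\theta^{[j]}$, so $i\notin D(\theta^{[j]})$, which means $j\in A_i$. Conversely, each $j\in A_i$ participates in $\theta^{[i]}$, so $j\prec i$. Non-candidates receive nothing, so telescoping gives $\max_{j\prec i}c_j=\sum_{j\in A_i}R_j^\sigma$.

For $j\in A_i$, silencing $j$ in $\theta^{[i]}$ gives a profile equivalent to $\theta^{[j]}$. By (M),
\begin{equation}\label{eq:chain}
S^a(\theta^{[j]})\le S^a(\theta^{[i]})\qquad(j\in A_i).
\end{equation}
So a candidate's claim is at least every claim of lower priority, and
\[
R_i^\sigma=\mathbf 1\big[i\text{ leads }\theta^{[i]}\big]\Big(S^a(\theta^{[i]})-\sum_{j\in A_i}R_j^\sigma\Big).
\]
We have $D(\theta^{[j]})\subseteq D(\theta^{[i]})\setminus\{i\}$ for $j\in A_i$. By induction down the tree, the second factor depends only on the order restricted to $D(\theta^{[i]})\setminus\{i\}$. For a uniform order it is therefore independent of the first factor, whose mean is $1/|D(\theta^{[i]})|$. Taking expectations proves the formula.

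2. By~\eqref{eq:chain}, $S^a(\theta^{[i]})\ge S^a(\theta^{[m]})$ for every $i\in T_m$. Now compare~\eqref{eq:main} with~\eqref{eq:nrmf}.

3. By (I), at most $2h$ terms in~\eqref{eq:main} are nonzero.

Finally, by Lemma~\ref{lem:floor}, the default floor can only lower the right side of~\eqref{eq:main}.
\end{proof}

On a complete binary tree, for example, part~3 gives a residual of $O(\overline v\log n/n)$, whereas the bound of~\cite{nrmf} is $\overline v$.

For fully monotonic auctions, the default floor also takes one simulation. Every $\eta\in X_i(\theta)$ has at least the revenue of $((0,r_i),\eta_{-i})$, which is equivalent to $((0,r_i),\theta_{-i})$. Hence
\begin{equation}\label{eq:zero}
g_i(\theta)=S^a((0,r_i),\theta_{-i}).
\end{equation}
If each agent has some chance of having no use for the item, we can then bound the expected residual with no assumption on invariance, pivotal agents or the network.

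\begin{corollary}
Let $\mathcal M^a$ be IR, IC, ND and fully monotonic, with measurable revenue. Fix any network with $n$ participants. If their valuations are independent and each is zero with probability at least $p>0$, then PRF satisfies $\mathbb E[S]\le\overline v/(2\sqrt{pn})$.
\end{corollary}
\begin{proof}
Let $Y_i=1-\mathbf 1[v_i=0]/\Pr[v_i=0]$. These variables are independent, with mean zero and variance at most $1/p$. By~\eqref{eq:zero} and independence, $\mathbb E[S^a-g_i]=\mathbb E[S^aY_i]$. So~\eqref{eq:main} and the Cauchy--Schwarz inequality give
\[
\mathbb E[S]\le\frac1n\,\mathbb E\Big[\Big(S^a-\frac{\overline v}2\Big)\sum_iY_i\Big]\le\frac1n\cdot\frac{\overline v}2\sqrt{\frac np}.\qedhere
\]
\end{proof}

As a concrete input we return to IDM. Its revenue is the maximum of $\min\{v_j,v_l\}$ over pairs of participants $j,l$ in different branches. Two participants are in different branches exactly when no agent lies on all paths from $s$ to both of them. This remains true when invitations are added, so IDM is fully monotonic. By~\eqref{eq:zero}, no agent outside a fixed maximizing pair is pivotal. PRF therefore returns at least a fraction $1-2/n$ of the revenue on every network, including those of Proposition~\ref{prop:fail}.

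For a running example, let the sponsor's neighbours $A,B,C$ bid $2,3,4$, and let $C$ invite $E$, who bids $1$. The revenue of IDM is $3$, and the guarantees of $A,B,C,E$ are $3,2,2,3$. Agents $A$ and $B$ are candidates only when they lead, so they receive $3/4$ and $1/2$. Agent $C$ is a candidate whenever she has priority over $A$ and $B$. She receives $2/3$, as she would without inviting $E$, whereas Cavallo's rule would cut her rebate to $1/2$. The difference is borne by $E$, who receives $(3-2/3)/4=7/12$. The residual is $1/2$, compared with $3/4$ under NRMF.

\section{Discussion and Conclusion}
We have shown that Cavallo's guarantee can be met for every IR, IC and ND diffusion auction on every network. The resulting fraction $k/n$ cannot be improved for all auctions by more than $1/n$, and not at all when $n$ is a power of two. The proofs of Lemmas~\ref{lem:floor}--\ref{lem:sum} never refer to the item. The incentive properties and the bound $k/n$ therefore also hold for multi-unit and combinatorial diffusion auctions with quasi-linear utilities.

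Our lower bounds concern the worst auction with a given number of pivotal agents. A particular auction may admit better rebates, as the Vickrey auction does without a network. We have not shown that the bound $2h/n$ is optimal under (M) and (I). Theorem~\ref{thm:quorum} is informative only for $k>3+2\ln n$, so the best rate for fully monotonic auctions with constant $k$ is left open. Finally, PRF guarantees that an invitation never lowers the inviter's rebate, but it does not always reward one strictly.

\end{document}
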